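# Near-Optimality of Round-Robin for Age with HARQ: A Short Proof by Counting Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang showed that persistent round-robin (RR-P) scheduling is asymptotically within 6.4% of the optimal Age of Information (AoI) under a fading model of Hybrid ARQ (HARQ), and gave a corresponding bound for a finite-blocklength model. We give a short, self-contained proof of this theorem. The setting has $N$ generate-at-will terminals, one transmission per slot, perfect feedback and unlimited retransmissions. Suppose that a packet's error probability never increases with retransmission, and that each terminal needs at most $M$ transmissions on average to deliver a packet. We show that the relative AoI gap of RR-P is then at most $(\sqrt M-1)^2/(4\sqrt M)+3(M-1)/(N+1)$. Both HARQ models are special cases. One inequality, which counts the slots spent per delivery, yields both the lower bound for all policies and the upper bound for RR-P.

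## I. Introduction

Age of Information (AoI) [1] measures how old a receiver's latest status is. When several terminals share an unreliable channel, a scheduler must decide whose status to refresh in each slot. Kadota *et al.* [2] gave a lower bound on the AoI of every policy under standard ARQ. Bounds of a similar form are known for fixed-redundancy HARQ [3] and for updates made of several packets [4].

With HARQ, the receiver combines the transmissions of a packet, so an old packet is easier to deliver than a fresh one. Jiang [5] studied the persistent round-robin (RR-P) policy in this setting. His main result [5, Theorem 2] bounds its relative gap to the optimum as the number of terminals grows. The bound is about 6.4% for a fading model. For a finite-blocklength model it is an explicit function of the error decay rate, refined to 6.2% at rate $0.5$. The journal version [6] reports the same two percentages. Our comparisons refer to the text of [5].

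The proof in [5] estimates two moments of the transmission count in each model, using Gaussian tail bounds in the second. It obtains a lower bound from limits of sample means of inter-delivery times, and it evaluates RR-P by renewal theory. It also uses, without proof, the fact that abandoning packets cannot reduce the average number of transmissions per delivery (step (e) in its Lemma 3).

We keep the plan of comparing a lower bound with the AoI of RR-P, and simplify it in three ways.

**One property of HARQ:** A packet that has already failed needs, on average, no more further transmissions than a fresh one. This replaces the model-by-model second-moment calculations. The models enter only through a bound on the mean.

**One inequality, used twice:** A delivery costs each terminal, on average, at least its mean transmission count. Lemma 2 proves this for every policy, which supplies step (e). The same lemma counts the rounds of RR-P, so no renewal theorem is needed.

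**A linear lower bound:** We bound the age on each sample path by a linear function of the number of deliveries. Expectations can then be taken at a finite horizon, with no ergodicity assumption and no sample means.

The property in the first item is called "new better than used in expectation" in reliability theory. Its consequences for the variance, and for replacing a unit at a fixed age, are classical; see Marshall and Proschan [7]. The related "new better than used" condition was applied to AoI by Bedewy *et al.* [8]. The final algebraic step is Diaz and Metcalf's argument [9] for the Pólya–Szegő inequality. We prove everything that we use.

Section II describes the model. Section III proves the lower bound, the upper bound and the main theorem, and Section IV concludes. The Appendix, which the main theorem does not need, recovers the exact AoI of RR-P.

## II. System Model

There are $N$ terminals, and at most one transmits in each slot $t=1,2,\dots$. A packet is generated at the start of the slot in which it is first sent. Let $h_n(t)\ge1$ be the AoI of terminal $n$, with $h_n(1)$ fixed. The average AoI of a policy $\pi$ is

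$$
\bar\Delta_\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{n=1}^N\sum_{t=1}^T\mathbb E[h_n(t)].
$$

### A. Packet Delivery with HARQ

If a packet of terminal $n$ has failed $r$ times, its next transmission fails with probability $g_n(r)$, independently of everything else. The two models of [5] are

$$
\text{Model 1: } g_n(r)=\frac{p_n}{r+1},\qquad\quad \text{Model 2: } g_n(r)=p_n\lambda^r, \tag{1}
$$

where $p_n\in[0,1]$ and $\lambda\in(0,1)$.

Equivalently, each packet has a hidden *decoding time*, drawn in advance, which is the number of transmissions needed to deliver it. Decoding times are independent. Those of terminal $n$ are copies of a variable $K_n\ge1$ with

$$
q_n(r):=\Pr\{K_n>r\}=\prod_{i=0}^{r-1}g_n(i),\qquad m_n:=\mathbb E[K_n]=\sum_{r\ge0}q_n(r).
$$

We assume only the following, which Section III-C verifies for both models.

**Assumption A.** Each $g_n$ is non-increasing, and $m_n\le M<\infty$ for all $n$.

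Throughout, $S=\sum_n m_n$ and $\sigma=\sum_n\sqrt{m_n}$.

**Lemma 1.** *Under Assumption A, for every integer $r\ge0$,*

$$
\mathbb E[(K_n-r)^+]\le m_n\Pr\{K_n>r\}. \tag{2}
$$

*Moreover, $\operatorname{Var}K_n\le m_n(m_n-1)$.*

*Proof.* Since $g_n$ is non-increasing, $q_n(r+k)\le q_n(r)q_n(k)$. Summing over $k\ge0$ gives (2). Summing (2) over $r\ge0$ gives $\mathbb E[K_n(K_n+1)/2]\le m_n^2$, which rearranges to the variance bound. ∎

### B. Policies, Age Evolution and Objective

The outcome of each transmission is fed back at once and without error. In each slot, a policy may send a fresh packet from some terminal, repeat a terminal's latest packet if it is undelivered, or stay idle. It may use the channel parameters, all past actions and feedback, and its own random choices. Let $\bar\Delta_{\rm opt}=\inf_\pi\bar\Delta_\pi$.

If terminal $n$ delivers nothing in slot $t$, then $h_n(t+1)=h_n(t)+1$. If it delivers a packet generated in slot $s$, then $h_n(t+1)=t+1-s$.

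The transition rule in [5] instead resets the age to the packet's number of transmissions. Our proofs cover both conventions: they agree under RR-P, and the lower bound uses only that the reset value is at least one.

## III. Near-Optimality of RR-P with HARQ

Fix a horizon $T$, and let $D_n$ be the number of deliveries by terminal $n$ in slots $1,\dots,T$. We first bound these numbers, and then derive both AoI bounds from that.

### A. AoI Lower Bound for All Policies

**Lemma 2 (Slot Budget).** *Under Assumption A, every policy satisfies*

$$
\sum_{n=1}^N m_n\,\mathbb E[D_n]\le T. \tag{3}
$$

*Proof.* Consider the $j$-th packet of terminal $n$, with decoding time $K$. Run the system with $K$ replaced by $\infty$, keeping all other decoding times and the policy's random choices. Let $\tau$ be the number of times this packet is sent in slots $1,\dots,T$ of that run, with $\tau=0$ if it is never generated. By construction, $\tau$ is independent of $K$.

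The true run agrees with the modified run until the feedback on the packet's $K$-th transmission. Hence, within the horizon, the packet occupies $\min(K,\tau)$ slots, and it is delivered exactly when $K\le\tau$. Applying (2) conditionally on $\tau$,

$$
\mathbb E[\min(K,\tau)]=m_n-\mathbb E[(K-\tau)^+]\ge m_n\Pr\{K\le\tau\}.
$$

Sum over all $n$ and $j$. The left sides total at most $T$, and the right sides total $\sum_n m_n\mathbb E[D_n]$. ∎

**Lemma 3 (Lower Bound).** *Under Assumption A,*

$$
\bar\Delta_{\rm opt}\ge\frac{\sigma^2}{2N}+\frac12. \tag{4}
$$

*Proof.* Fix a policy. Cutting the horizon after each delivery by terminal $n$ leaves at most $D_n+1$ blocks. In a block of length $\ell$, the ages of terminal $n$ sum to at least

$$
1+\dots+\ell=\frac{\ell^2+\ell}{2}\ge\Big(\theta+\frac12\Big)\ell-\frac{\theta^2}{2}
$$

for any real $\theta$, because $(\ell-\theta)^2\ge0$. Adding over the blocks,

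$$
\sum_{t=1}^T h_n(t)\ge\Big(\theta+\frac12\Big)T-\frac{\theta^2}{2}(D_n+1).
$$

Choose $\theta=\sigma\sqrt{m_n}$, take expectations and sum over $n$. By (3),

$$
\sum_{n=1}^N\sum_{t=1}^T\mathbb E[h_n(t)]\ge\Big(\sigma^2+\frac N2\Big)T-\frac{\sigma^2}{2}(T+S).
$$

Divide by $NT$ and let $T\to\infty$. ∎

### B. AoI Upper Bound for RR-P

**Definition 1.** RR-P serves the terminals in rounds, in the order $1,\dots,N$. On its turn, a terminal generates one packet and sends it in consecutive slots until it is delivered.

**Theorem 1.** *Under Assumption A, with $V=\sum_n\operatorname{Var}K_n$,*

$$
\bar\Delta_{\rm RR}\le\frac SN+\frac12\Big(S+\frac VS-1\Big)\le\frac{S+1}{2}+\frac32(M-1). \tag{5}
$$

*Proof.* Fix $n$. Let its $j$-th packet be generated in slot $s_j$ and have decoding time $K$. Let $\delta$ be the total decoding time of the next $N$ packets sent, one from each terminal. Then $s_j$, $K$ and $\delta$ are independent, since they depend on disjoint sets of packets. Also, $\delta$ has mean $S$ and variance $V$.

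In the $\delta$ slots after this packet is delivered, $h_n$ takes the values $K,\dots,K+\delta-1$. The last of these slots contains the terminal's next delivery. Charge the sum $R_j=K\delta+\delta(\delta-1)/2$ of these values to the packet. It is independent of $s_j$, and its mean is

$$
\rho_n=m_nS+\tfrac12(S^2+V-S).
$$

Let $G_n$ be the number of $j$ with $s_j\le T$. At least $G_n-1$ rounds are complete by slot $T$, so $G_n-1\le D_k$ for every terminal $k$. Lemma 2 therefore gives $S(\mathbb E[G_n]-1)\le T$.

Every slot $t\le T$ after the first delivery of terminal $n$ is charged to a packet with $s_j\le T$. The ages up to that first delivery have a sum with finite mean $c_n$, by Lemma 1, and $c_n$ does not depend on $T$. Thus

$$
\sum_{t=1}^T\mathbb E[h_n(t)]\le c_n+\sum_{j\ge1}\Pr\{s_j\le T\}\,\rho_n\le c_n+\Big(\frac TS+1\Big)\rho_n .
$$

Sum over $n$, divide by $NT$ and let $T\to\infty$ to obtain the first inequality in (5). The second follows from $S/N\le M$ and from $V\le(M-1)S$, which holds by Lemma 1. ∎

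### C. The $(1+\gamma)$-Optimality of RR-P

For $M\ge1$, put

$$
\gamma(M)=\frac{(\sqrt M-1)^2}{4\sqrt M},\qquad\text{so that}\qquad 1+\gamma(M)=\frac{(1+\sqrt M)^2}{4\sqrt M}.
$$

**Theorem 2.** *Under Assumption A, for every $N\ge1$,*

$$
\frac{\bar\Delta_{\rm RR}-\bar\Delta_{\rm opt}}{\bar\Delta_{\rm opt}}\le\gamma(M)+\frac{3(M-1)}{N+1}. \tag{6}
$$

*Proof.* Since $1\le m_n\le M$, we have $(\sqrt{m_n}-1)(\sqrt M-\sqrt{m_n})\ge0$. Summing over $n$ and using the AM–GM inequality,

$$
(1+\sqrt M)\,\sigma\ge S+N\sqrt M\ge2\sqrt{SN\sqrt M}.
$$

Squaring gives $S\le(1+\gamma(M))\,\sigma^2/N$. Hence (4) and (5) imply

$$
\bar\Delta_{\rm RR}\le(1+\gamma(M))\,\bar\Delta_{\rm opt}+\tfrac32(M-1).
$$

Finally, $\sigma\ge N$, so (4) gives $\bar\Delta_{\rm opt}\ge(N+1)/2$. Dividing by $\bar\Delta_{\rm opt}$ yields (6). ∎

The main theorem of [5] now follows by bounding one series for each model.

**Corollary 1 (Jiang's Theorem).** *Let $\gamma_i$ be the upper limit, as $N\to\infty$, of the relative gap of RR-P under Model $i$ in (1). The probabilities $p_n$ are arbitrary and may depend on $N$, and $\lambda$ is fixed. Then*

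$$
\gamma_1\le\frac{(\sqrt e-1)^2}{4\sqrt e}<6.4\%,\qquad\quad
\gamma_2\le\gamma\bigg(2+\sqrt{\frac{2\pi}{-\ln\lambda}}\bigg).
$$

*For $\lambda=0.5$, we have $\gamma_2<6.1\%$.*

*Proof.* In both models $g_n$ is non-increasing. By Theorem 2, it suffices to find a valid $M$ that does not depend on $N$.

In Model 1, $m_n=\sum_{r\ge0}p_n^r/r!\le e$.

In Model 2, $p_n\le1$, and $r(r-1)\ge(r-1)^2$ for $r\ge2$. Hence

$$
m_n\le\sum_{r\ge0}\lambda^{r(r-1)/2}\le2+\int_0^\infty\lambda^{x^2/2}\,dx=2+\frac12\sqrt{\frac{2\pi}{-\ln\lambda}}, \tag{7}
$$

which is smaller than the value of $M$ in the statement.

For $\lambda=0.5$, the series in (7) is $1+1+\frac12+\frac18+\frac1{64}+\cdots$. Its terms from $\frac1{64}$ onward sum to less than $\frac1{32}$. So we may take $M=1.63^2>2.65625$, and then $\gamma(M)=0.63^2/6.52<0.061$. ∎

**Remark 1.** Corollary 1 contains both bounds of [5, Theorem 2] and the 6.2% refinement of [5, Remark 2]. In Model 2, either bound on $m_n$ in (7) may serve as $M$, and both improve the general formula of [5]. The finite-$N$ bound (6) is uniform in the probabilities $p_n$, so their empirical distribution need not converge.

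**Remark 2.** Standard ARQ has constant $g_n(r)=p_n$. For $p_n<1$, Theorem 2 applies with $M=\max_n1/(1-p_n)$, but this is unbounded as a channel deteriorates. Under the two HARQ models, $M$ stays bounded even at $p_n=1$. This is why the guarantee in Corollary 1 is independent of the $p_n$.

## IV. Conclusions

We have reproved the near-optimality of RR-P under both HARQ models of [5]. The proof rests on the slot budget (3), which limits the deliveries of an arbitrary policy and also the number of rounds of RR-P. It gives an explicit guarantee for every $N$ whenever the error probabilities are non-increasing and the mean decoding times are bounded. The argument assumes unlimited retransmissions and perfect feedback, and we have not treated truncated HARQ or unreliable feedback.

## Appendix: Exact AoI of RR-P

The first inequality in (5) is an equality. This recovers the exact expression derived in [5, Appendix C].

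We use the notation from the proof of Theorem 1. The $G_1$ rounds begun by slot $T$ cover the horizon. Each round's length has mean $S$ and is independent of its starting slot, so $S\,\mathbb E[G_1]\ge T$. Since $G_n\ge G_1-1$, we get $\mathbb E[G_n]\ge T/S-1$.

Among the packets of terminal $n$ with $s_j\le T$, only the last two can be charged for slots after $T$. Therefore

$$
\sum_{t=1}^T\mathbb E[h_n(t)]\ge\Big(\frac TS-1\Big)\rho_n-2\,\mathbb E\Big[\max_{j\le T}R_j\Big].
$$

The $R_j$ are identically distributed and integrable. For every $a>0$, we have $\mathbb E[\max_{j\le T}R_j]\le a+T\,\mathbb E[(R_1-a)^+]$, so this expectation is $o(T)$. Summing over $n$, dividing by $NT$ and letting $T\to\infty$ gives the reverse inequality. Hence

$$
\bar\Delta_{\rm RR}=\frac SN+\frac12\Big(S+\frac VS-1\Big).
$$
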